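\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cU}{\mathcal{U}}

\title{Explosion by Foresight in a Nonlinear Stochastic Parabolic Model of Language Competition}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask whether a bounded language policy that knows a little of the future can make the population infinite. In the model of Esmaili and Eslahchi, two logistic populations in a planar domain are subject to multiplicative noise and exchange speakers at a rate with exponent $\alpha$, which we take to be at least $1$. The controls are the growth rates, bounded and bounded away from zero, and the statuses, which range over an interval $[0,S]$. Suppose that the two diffusion coefficients are equal. Then no adapted control causes explosion. For controls that may depend on the future of the noise, we prove that the exponent $\alpha=2$ is critical. If $\alpha<2$, the solutions are almost surely bounded on finite time intervals, uniformly in the control. If $\alpha>2$ and the two noise coefficients differ, an arbitrarily short look ahead can drive the total population to infinity in finite time. This has probability close to one for suitable initial data. It has positive probability for all positive initial data if the noise coefficients are linearly independent at some point. For $\alpha=2$, the two behaviours are separated by a sharp inequality containing a universal constant; the case of equality is left open. The explosion result for $\alpha>2$ also holds for unequal diffusion coefficients.
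\end{abstract}

\noindent\textbf{Keywords:} Anticipating control, Stochastic reaction--diffusion system, Finite time explosion, Critical exponent, Language competition.

\medskip
\noindent\textbf{MSC:} 35R60, 35B44, 35K57, 93E20.

\section{Introduction}
A policy that raises the status of a language moves people from one community of speakers to another. It does not create people, and one expects the total population to remain limited by the carrying capacity of the region. However, two communities need not respond to their environment in the same way. A policy maker who knew which of them was about to be favoured could move people into it just in time. Since conversion is faster in a denser population, each gain would make the next one easier. In this paper we determine when this feedback overcomes logistic mortality.

The conversion law that we use is due to Abrams and Strogatz \cite{AS}, whose data suggested an exponent $\alpha\approx1.31$. Patriarca and Heinsalu \cite{PH} combined it with diffusion, advection and logistic growth. Esmaili and Eslahchi \cite{EE} gave each language its own multiplicative noise and took the statuses and growth rates as controls. Their admissible controls are adapted, but their cost is minimized path by path. In their existence proof, the path is fixed and the cost is extended to all bounded measurable controls. Once the path is fixed, nothing prevents a control from using its future. It is therefore natural to ask whether the state equation is solvable for all such controls.

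Existing results on systems with control of mass do not answer this question. Fellner, Morgan and Tang \cite{FMT} proved global existence for deterministic systems with slightly superquadratic reactions. Milesis and Salins \cite{MS} treated adapted solutions of stochastic systems with a triangular structure. Pierre and Schmitt \cite{PS} showed that blow-up is possible, but their mechanism needs unequal diffusion coefficients and keeps the total mass bounded.

The closest ideas come from anticipating control, which was studied by Davis and Burstein \cite{DB} and by Buckdahn and Ma \cite{BM}. An anticipating controller who can freely change the coefficient of the noise can make an infinite gain. This appears in the work of Pikovsky and Karatzas \cite{PK} on insiders and in that of Diehl, Friz and Gassiat \cite{DFG} on rough control. Allan and Cohen \cite{AC}, and Bank, Dolinsky and R\'asonyi \cite{BDR}, obtained finite values by penalizing the speed of such changes. In biology, Kussell and Leibler \cite{KL} related the growth of a switching population to its information about the environment. What is particular to the language model is that the permitted speed increases with the gain already made, and that this gain competes with mortality.

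The critical exponent can be guessed as follows. At density $M$, a fixed fraction of the population can be converted in a time of order $M^{-\alpha}$. During this time the noise moves by about $M^{-\alpha/2}$. Foresight therefore gives a growth rate of order $M^{\alpha/2}$, against a death rate of order $M$. For equal diffusion coefficients we prove that $\alpha=2$ is indeed critical, and we identify the critical constant through a cell problem. The explosion is caused by foresight, because adapted controls then give global solutions for every $\alpha\ge1$. We know of no earlier explosion threshold of this kind. As a consequence, the cost can be almost surely finite for each nonrandom control and yet unbounded, on a single path, over a countable set of such controls. This resembles the lack of strong completeness found by Li and Scheutzow \cite{LS}, with controls in place of initial points.

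The paper is arranged as follows. Section 2 presents the model and treats adapted controls. The cell problem is introduced in Subsection 2.1. Boundedness for all controls is proved in Subsection 2.2, and explosion in Subsection 2.3. Section 3 contains the conclusions. Auxiliary lemmas are proved in the Appendix.

\section{Model and Anticipating Controls}
Let $B$ be an $n$-dimensional Brownian motion with its usual filtration $\mathfrak F(t)$, and fix $T>0$. The densities $f_1,f_2$ of the speakers satisfy, in $Q_T=\Omega\times(0,T)$,
\begin{equation}\label{model}
df_j=\Big(D_j\Delta f_j-\nabla\cdot(F_jf_j)+\beta_jf_j\big(1-\tfrac{\rho}{N}\big)+(-1)^{j+1}R\Big)dt+f_j\,h_j\cdot dB,\qquad j=1,2,
\end{equation}
\begin{equation}\label{data}
f_j=u_j\quad\text{on }(\Omega\times\{0\})\cup(\partial\Omega\times[0,T]),
\end{equation}
where
\[
\rho=f_1+f_2,\qquad R=k\,(s_1f_1^\alpha f_2-s_2f_1f_2^\alpha).
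\]
Here $s_j$ is the status of language $j$, $\beta_j$ is its growth rate, and $N$ is the carrying capacity. The following assumptions are in force throughout.

\medskip
\noindent\textbf{A.} $\Omega\subset\R^2$ is a bounded domain with $C^2$ boundary, $D_1,D_2,k,N$ are positive constants, and $\alpha\ge1$.

\noindent\textbf{B.} The functions $u_1,u_2\in C^2(\overline{Q_T})$ are nonrandom and nonnegative.

\noindent\textbf{C.} $F_j\in C^1(\overline\Omega;\R^2)$, $h_j\in C^2(\overline\Omega;\R^n)$, and $h_j=0$ on $\partial\Omega$.

\medskip
Fix $0<\beta_*\le\beta^*$ and $S>0$. Let $\cU$ be the set of measurable maps
\[
\mathbf c=(\beta_1,\beta_2,s_1,s_2):Q_T\to[\beta_*,\beta^*]^2\times[0,S]^2 .
\]
A random element of $\cU$ is called \emph{$\delta$-anticipating} if it is progressively measurable for the filtration $\mathfrak F(t+\delta)$, and \emph{adapted} if this holds with $\delta=0$. We write
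\[
H=h_1-h_2,\qquad \sigma=\max_{\overline\Omega}|H|,\qquad \nu=\beta_*/N .
\]

Solutions are defined path by path through the Doss--Sussmann transformation, which is also used in \cite{EE}. A solution on $[0,t]$ is a pair satisfying \eqref{data} such that $v_j=e^{-h_j\cdot B}f_j$ belongs to $W^{2,1}_p(Q_t)$ for all $p<\infty$ and
\begin{equation}\label{v}
\partial_tv_j=e^{-h_j\cdot B}\Big(D_j\Delta f_j-\nabla\cdot(F_jf_j)+\beta_jf_j\big(1-\tfrac\rho N\big)-\tfrac12|h_j|^2f_j+(-1)^{j+1}R\Big).
\end{equation}
By Lemma \ref{local} (see Appendix), every path and every control give a unique nonnegative solution, which continues as long as it is bounded. For adapted controls it is the It\^o solution of \eqref{model}. The first theorem, whose proof is a standard energy estimate, excludes explosion for these controls.

\begin{theorem}\label{adapted}
Let $D_1=D_2=D$. For every adapted control, the solution almost surely exists on $[0,T]$.
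\end{theorem}

\begin{proof}
Put $p=6(\alpha+1)$ and $y=(\rho-\max(u_1+u_2))_+$. The term $R$ cancels in the equation for $\rho$, and $y$ vanishes on the parabolic boundary. Until $\max_x\rho$ reaches a given level, It\^o's formula shows that $\int_\Omega y^p$ is a martingale plus a term whose time derivative is at most
\[
-Dp(p-1)\int_\Omega y^{p-2}|\nabla y|^2+C\int_\Omega\big(y^{p-2}|\nabla y|\rho+y^{p-1}\rho+y^{p-2}\rho^2\big)\le C'\Big(1+\int_\Omega y^p\Big).
\]
The constant $C'$ does not depend on the level. Hence the stopped process $e^{-C't}(1+\int_\Omega y^p)$ is a nonnegative supermartingale starting at $1$. By the maximal inequality, $\|\rho(\cdot,t)\|_{L^p}$ is almost surely bounded on the interval of existence. The nonlinear terms in \eqref{v} are then bounded in $L^6$, and Lemma \ref{linear} bounds $v_1$ and $v_2$.
\end{proof}

\subsection{Cell Problem and Transformed Equations}
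The critical constant comes from the motion of the fraction $f_1/\rho$ at very high density. For $L>0$, let $\mathcal P_L$ be the set of functions $p:\R^2\times[0,L]\to[0,1]$ that are periodic in both space variables, with some integer period, and are mild solutions of
\begin{equation}\label{cell}
\partial_tp-\Delta p=G,\qquad -p(1-p)^2\le G\le p^2(1-p),
\end{equation}
for some measurable $G$. A bar denotes the spatial mean over a period. Since $\bar p'=\bar G$, we have $|\bar p'|\le4/27$. For a continuous function $w$ with $w(0)=0$, define $\int\bar p\,dw$ by integration by parts, and put
\begin{equation}\label{Lambda}
V_L(w)=\sup_{p\in\mathcal P_L}\int_0^L\bar p\,dw,\qquad \Lambda=\inf_{L>0}\frac{\E V_L(W)}{L},
\end{equation}
where $W$ is a real Brownian motion. The functional $V_L$ is nonnegative, positively homogeneous, and $(1+L)$-Lipschitz for the uniform norm. The number $\Lambda$ contains no parameter of the model. It is similar in nature to the taut string constant of Lifshits and Setterqvist \cite{LiS}. The next theorem shows that it is positive and finite.

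\begin{theorem}\label{constant}
We have $\E V_L(W)/L\to\Lambda$ as $L\to\infty$, and
\[
\frac1{9\sqrt{3\pi}}\le\Lambda\le\sqrt{\frac2{27}} .
\]
\end{theorem}

\begin{proof}
Restricting $p$ to subintervals shows that $\E V_L(W)$ is subadditive in $L$. It is locally bounded, so the limit exists and equals the infimum.

Let $\phi_0(t)=\frac2{27}\min(t,\frac92-t)$ on $[0,\frac92]$. The functions $\frac12\pm\phi_0$ take values in $[\frac13,\frac23]$, so they and their concatenations satisfy \eqref{cell}. Choosing the better sign on each interval gives the mean gain $\E|\int\phi_0\,dW|=(12\pi)^{-1/2}$ per interval of length $\frac92$. This proves the lower bound.

For the upper bound, put $w^\circ(t)=w(t)-tw(L)/L$. Then
\begin{equation}\label{parts}
\int_0^L\bar p\,dw=\int_0^L\Big(\bar p\,\frac{w(L)}L-w^\circ\,\bar G\Big)dt .
\end{equation}
Therefore
\[
\E V_L(W)\le\E W(L)_++\frac4{27}\int_0^L\E|W^\circ|\,dt=\sqrt{\frac2\pi}\Big(\frac{L^{1/2}}2+\frac{\pi L^{3/2}}{54}\Big),
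\]
and we take $L=27/\pi$.
\end{proof}

Both main proofs use a change of variables adapted to a large density $M$. Let $\eps$ be a constant multiple of $M^{-\alpha}$ or of $M^{-2}$. Let $B^\eps$ be the piecewise linear interpolation of $B$ with mesh $L\eps$, and put $Z=B-B^\eps$. The intervals of the mesh are called \emph{cells}. The rescaled paths
\[
B_i(s)=\eps^{-1/2}\big(B(iL\eps+\eps s)-B(iL\eps)\big),\qquad0\le s\le L,
\]
are independent Brownian motions. By Gaussian tail bounds and a union bound over polynomially many intervals, the following hold on $[0,T]$ with probability $1-O(M^{-2})$:
\begin{equation}\label{noise}
|Z|\le\sqrt\eps\log M,\qquad|\dot B^\eps|\le\frac{\log M}{\sqrt\eps},\qquad|B(t)-B(t')|\le\frac{\log M}{\sqrt M}\quad\text{for }|t-t'|\le\frac1M .
\end{equation}
For $t_0\le t\le t_0+1/M$, define
\[
U_2=h_2\cdot(B(t)-B(t_0)),\qquad U_1=U_2+H\cdot Z,\qquad g_j=e^{-U_j}f_j .
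\]
Since $g_2=e^{h_2\cdot B(t_0)}v_2$ and $g_1=e^{h_2\cdot B(t_0)+H\cdot B^\eps}v_1$, equation \eqref{v} becomes
\begin{equation}\label{g}
\cL_1g_1=H\cdot\dot B^\eps g_1-\frac{\beta_1}N\rho g_1+e^{-U_1}R,\qquad
\cL_2g_2=-\frac{\beta_2}N\rho g_2-e^{-U_2}R,
\end{equation}
where
\[
\cL_jg=\partial_tg-D_j\Delta g-\nabla\cdot(b_jg)-c_jg,\qquad b_j=2D_j\nabla U_j-F_j,
\]
\[
c_j=D_j|\nabla U_j|^2-D_j\Delta U_j-F_j\cdot\nabla U_j+\beta_j-\tfrac12|h_j|^2 .
\]
Under \eqref{noise}, $U_j$ and its first two space derivatives are $O(M^{-1/2}\log M)$. Thus $b_j$, $\nabla\cdot b_j$ and $c_j$ are bounded independently of $M$, of $t_0$ and of the control.

\subsection{Boundedness for All Controls}
In the following theorem, one null set and one bound serve for all controls. The controls may therefore depend on the whole Brownian path.

\begin{theorem}\label{bounded} \textup{\textbf{(Uniform Boundedness)}}
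Let $D_1=D_2=D$, and assume one of the following:
\[
\textup{(i) }\alpha<2;\qquad\textup{(ii) }h_1\equiv h_2;\qquad\textup{(iii) }\alpha=2\text{ and }\Lambda\sigma\sqrt{kS}<\nu .
\]
Then for almost every $\omega$ there is $M(\omega)<\infty$ such that, for every $\mathbf c\in\cU$, the solution exists on $[0,T]$ and satisfies $\rho\le M(\omega)$.
\end{theorem}

\begin{proof}
In case (iii), choose $\gamma<\nu$ and $L$ such that $\sigma\E V_L(W)<\gamma L/\sqrt{kS}$. In the other cases, take $\gamma=\nu/2$ and $L=1$. Put $\gamma'=(\gamma+\nu)/2$, and fix $\kappa\in(0,1)$ with
\[
\nu\kappa<\tfrac14,\qquad\nu(1-2\nu\kappa)^2>\gamma' .
\]
Let $M$ be an integer and $\eps=(kSM^\alpha)^{-1}$. By the Borel--Cantelli lemma, almost surely \eqref{noise} holds for all large $M$. All error terms below refer to $M\to\infty$ and are uniform in the control.

Suppose that, for some control, $\max_x\rho$ reaches $M$ for the first time at $t_1\le T$. We shall obtain a contradiction for large $M$. Use \eqref{g} on $[t_0,t_1]$, where $t_0=(t_1-\kappa/M)_+$. The sum $g=g_1+g_2=(1+o(1))\rho$ satisfies
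\[
(\partial_t-D\Delta)g=\nabla\cdot(b_1g_1+b_2g_2)+c_1g_1+c_2g_2+\Gamma-\frac\rho N(\beta_1g_1+\beta_2g_2),
\]
\[
\Gamma=H\cdot\dot B^\eps g_1+(1-e^{H\cdot Z})e^{-U_1}R .
\]
Let $\psi$ be the bounded solution in the whole plane of
\[
(\partial_t-D\Delta)\psi=\nabla\cdot\big(1_\Omega(b_1g_1+b_2g_2)\big)+1_\Omega(c_1g_1+c_2g_2+\Gamma),\qquad\psi(\cdot,t_0)=0 .
\]
It is continuous. We claim that
\begin{equation}\label{psi}
|\psi(x,t)|\le\gamma M^2(t-t_0)+o(M)\qquad\text{on }\overline\Omega\times[t_0,t_1].
\end{equation}

\emph{Step 1: the claim implies the theorem.}
For large $M$ it gives $|\psi|\le\nu\kappa M$. The function $w=g-\psi$ satisfies
\[
(\partial_t-D\Delta)w\le-(\nu-o(1))g^2
\]
in $\Omega$, and $w\le C+\nu\kappa M$ on $\partial\Omega$. If $t_0=0$, the maximum principle gives $g\le C+2\nu\kappa M$, which contradicts the definition of $t_1$.

If $t_0>0$, put
\[
w^+(t)=M'-\gamma'M^2(t-t_0),\qquad M'=\max\big(M,\max_xg(x,t_0)\big)=M+o(M).
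\]
Then $w^+\ge(1-\nu\kappa)M$, and $w\le w^+$ on the parabolic boundary. On the set where $w>w^+$ we have $g\ge(1-2\nu\kappa)M$, so $w-w^+$ is a subsolution of the heat equation there. Hence this set is empty. It follows that
\[
g(\cdot,t_1)\le\big(1-(\gamma'-\gamma)\kappa+o(1)\big)M,
\]
which is again a contradiction.

\emph{Step 2: cases (i) and (ii).}
Let $\Phi_s$ be the heat kernel of $D\Delta$ in the plane. Since $\|\nabla\Phi_s\|_{L^1}\le Cs^{-1/2}$ and $t_1-t_0\le1/M$, the terms containing $b_j$ and $c_j$ contribute $O(M^{1/2})$ to $\psi$. In case (ii), $\Gamma=0$. In general, $|R|\le CM^{1+\alpha}$, so \eqref{noise} gives $|\Gamma|\le CM^{1+\alpha/2}\log M$. In case (i), this contributes $o(M)$ to $\psi$. Thus \eqref{psi} holds in both cases.

\emph{Step 3: a uniform law of large numbers in case (iii).}
Choose $\eta>0$ so small that, for $|\xi|\le\sigma$, the variables
\[
Y_i(\xi)=V_L(\xi\cdot B_i)+2\eta\|B_i\|_\infty-\gamma L/\sqrt{kS}
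\]
have negative mean. For fixed $\xi$ they are independent, their common law does not depend on $M$, and they have all exponential moments. So $\E e^{cY_i(\xi)}\le1$ for some $c>0$. Consequently, for any set $I$ of consecutive cells,
\[
\mathbb P\Big(\sum_{i\in I}Y_i(\xi)>M^{1/2}\Big)\le e^{-cM^{1/2}} .
\]
There are $O(M^4)$ such sets in $[0,T]$. Apply the Borel--Cantelli lemma for $\xi$ in a finite $\eta/(1+L)$-net of the ball $|\xi|\le\sigma$, and use the Lipschitz property of $V_L$. Almost surely, for all large $M$, all $I$ and all $|\xi|\le\sigma$, we obtain
\begin{equation}\label{lln}
\sum_{i\in I}\big(V_L(\xi\cdot B_i)+\eta\|B_i\|_\infty\big)\le\frac{\gamma L|I|}{\sqrt{kS}}+M^{1/2}.
\end{equation}

\emph{Step 4: proof of the claim in case (iii).}
Put $\mathbf G=\dot B^\eps g_1-Ze^{-U_1}R$. Then $|\mathbf G|\le CM^2\log M$ and $\Gamma=H\cdot\mathbf G+O(M\log^2M)$. Since $H$ is Lipschitz and $\int|x|\Phi_s(x)\,dx\le C\sqrt s$,
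\[
\psi(x,t)=\int_{t_0}^t\int_\Omega\Phi_{t-s}(x-x')\,H(x)\cdot\mathbf G(x',s)\,dx'ds+o(M).
\]
Fix a large integer $\ell$, and tile the plane by squares $q$ of side $\ell\sqrt{D\eps}$. We make three changes in this integral.
\begin{itemize}
\item We keep only the set $I$ of cells contained in $[t_0,t-\eps]$. The discarded times have measure $O(\eps)$.
\item We keep only the squares contained in $\Omega$. The rest of $\Omega$ lies in a boundary strip of width $O(\sqrt\eps)$, whose mass under any translate of $\Phi_s$ is $O(\sqrt{\eps/s})$.
\item On each product of a square and a cell, we replace the kernel by its average. By the Poincar\'e inequality, the $L^1$ error is at most $C\int_\eps^{1/M}(\sqrt{\eps/s}+\eps/s)\,ds$.
\end{itemize}
Together these change the kernel by $O(M^{-3/2})$ in space--time $L^1$, and hence change $\psi$ by $o(M)$. We get
\[
\psi(x,t)=\sum_{i\in I}\sum_qm_{iq}\,\mathcal G_{iq}+o(M),\qquad
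\mathcal G_{iq}=\int_{iL\eps}^{(i+1)L\eps}\frac1{|q|}\int_qH(x)\cdot\mathbf G\,dx'ds,
\]
with $m_{iq}\ge0$ and $\sum_qm_{iq}\le1$.

On one such product, rescale time by $\eps$ and space by $\sqrt{D\eps}$, and put
\[
y=g_1/M,\qquad y_0=f_1/M,\qquad G=\eps e^{-U_1}R/M .
\]
Since $\rho\le M$, we have $0\le f_2/M\le1-y_0$. Therefore
\[
G=a_1y_0^2(1-y_0)-a_2y_0(1-y_0)^2+o(1)
\]
for measurable $a_1,a_2$ with values in $[0,1]$. Also $y-y_0=o(1)$, and the first equation in \eqref{g} reads $\partial_ty-\Delta y=G+\nabla\cdot E_1+E_0$ with $E_0,E_1=o(1)$ uniformly. We apply Lemma \ref{periodic} (see Appendix) to the paths $\pm H(x)\cdot B_i$. If $\ell$ and then $M$ are large, it gives
\[
\pm\mathcal G_{iq}\le M\sqrt\eps\,\big(V_L(\pm H(x)\cdot B_i)+\eta\|B_i\|_\infty\big).
\]
The right side is nonnegative. Summing, and using \eqref{lln}, $|I|L\eps\le t-t_0$ and $\sqrt{kS\eps}=1/M$, we obtain \eqref{psi}.
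\end{proof}

\subsection{Explosion of the Total Population}
We say that the solution \emph{explodes at $T_*$} if it exists on $[0,T_*)$ and
\begin{equation}\label{explode}
\liminf_{t\uparrow T_*}\,(T_*-t)^{1/2}\int_\Omega\rho\,dx>0,\qquad
\liminf_{t\uparrow T_*}\,(T_*-t)^{3/2}\int_\Omega\rho^2\,dx>0 .
\end{equation}
In particular, the total population tends to infinity and $\rho\notin L^2(Q_{T_*})$. The next theorem shows that the conditions of Theorem \ref{bounded} are sharp, apart from the case of equality in (iii).

\begin{theorem}\label{explosion} \textup{\textbf{(Explosion by Foresight)}}
Let $\delta>0$ and $x_0\in\Omega$. Assume that either
\begin{itemize}
\item[\textup{(i)}] $\alpha>2$ and $h_1(x_0)\ne h_2(x_0)$, with $D_1,D_2$ arbitrary, or
\item[\textup{(ii)}] $\alpha=2$, $D_1=D_2$ and $\Lambda|H(x_0)|\sqrt{kS}>\nu$.
\end{itemize}
Then the following statements hold.
\begin{itemize}
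\item[\textup{(a)}] Let $p_0<1$. The initial data can be changed in any given neighbourhood of $x_0$ so that, for some $\delta$-anticipating control and some nonrandom $T_*<T$, the solution explodes at $T_*$ with probability at least $p_0$.
\item[\textup{(b)}] Suppose that $h_1(x_0),h_2(x_0)$ are linearly independent and that $u_1(x_0,0),u_2(x_0,0)>0$. Then, with the given data, for some $\delta$-anticipating control and some nonrandom $T_*<T$, the solution explodes at $T_*$ with positive probability.
\end{itemize}
\end{theorem}

\begin{proof}
Take $x_0=0$, write $H_0=H(0)$, and set $\beta_1=\beta_2=\beta_*$. We use a finite family $\mathcal F$ of patterns from Lemma \ref{patterns} (see Appendix), with its constants $L,\eta,\lambda$.

In case (ii), put $K=kS$ and take $\lambda$ larger than $\nu/(|H_0|\sqrt K)$. In case (i), take the family that is independent of $x$, and take $K$ large. In both cases,
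\[
\gamma:=|H_0|\lambda\sqrt K>\nu,\qquad kSf^\alpha\ge Kf^2\quad\text{for all large }f .
\]
Fix $\eta_0,\kappa\in(0,\frac14)$ such that $\nu\kappa<1$ and
\begin{equation}\label{margin}
(1-\eta_0)^2(1-\nu\kappa)^2>1-\eta .
\end{equation}
For $\theta\in[0,1]$, let $\hat a(\theta,s)$ solve
\[
\partial_s\hat a=\theta\gamma\hat a-\nu\hat a^2,\qquad\hat a(\theta,0)=1 .
\]
Then $\hat a\ge1-\nu\kappa$ for $s\le\kappa$, $\hat a(1,s)\ge1$, and $\Theta:=\hat a(1,\kappa)>1$. For large real $M$, put
\[
\eps=(KM^2)^{-1},\qquad\tau=\tau(M)=L\eps\lfloor\kappa/(ML\eps)\rfloor=\kappa/M+O(M^{-2}).
\]
Fix $m\ge3$. We say that the state has property $\mathcal S(M,d)$ if, for $j=1,2$,
\[
f_j\le M^m\ \text{ on }\Omega,\qquad|2f_j/M-1|\le d\ \text{ for }|x|\le M^{-1/4}.
\]

Steps 1--4 prove the following statement for all large $M$.

\medskip
\noindent\textbf{One stage.} \emph{There is an event of probability at least $1-CM^{-1/2}$, determined by the increments of $B$ on $[t_0,t_0+\tau]$, on which the following holds. If $\mathcal S(M,d)$ holds at time $t_0$ with $d\le\eta_0/4$, then statuses can be chosen so that the solution exists on $[t_0,t_0+\tau]$, satisfies $\rho\ge M/2$ for $|x|\le(\Theta M)^{-1/4}$ during this time, and has property $\mathcal S(\Theta M,d+5M^{-1/5})$ at the end.}

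\medskip
We shift time and the Brownian motion so that $t_0=0$. Put
\[
r=M^{-1/4},\qquad r'=(\Theta M)^{-1/4},\qquad r''=(r+r')/2 .
\]
Let $\theta(x)\in[0,1]$ be a smooth cutoff, equal to $1$ for $|x|\le r'$ and supported in $|x|<r''$, with $|\nabla\theta|^2+|\Delta\theta|\le CM^{1/2}$.

\emph{Step 1: the choice of patterns.}
On the $i$-th cell, choose the first $\phi_i\in\mathcal F$ that maximizes $\int_0^L\bar\phi_i\,d(H_0\cdot B_i)$. This is the essential use of foresight. On that cell, put
\[
\phi(x,t)=\phi_i\big(x/\sqrt{D_1\eps},\,t/\eps-iL\big),\qquad Q=(\partial_t-D_1\Delta)\phi .
\]
The function $\phi$ vanishes at the mesh times, $|\nabla\phi|\le CM$, and $|Q|\le CM^2$. Let $\chi$ be the spatially periodic solution of
\begin{equation}\label{chi}
(\partial_t-D_1\Delta)\chi=H_0\cdot(\dot B^\eps\phi-ZQ)-(F_1(0)-F_2(0))\cdot\nabla\phi-\gamma M,\qquad\chi(\cdot,0)=0 .
\end{equation}
By the integration by parts in \eqref{parts}, the increment of the mean $\bar\chi$ over the $i$-th cell is
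\[
\sqrt\eps\int_0^L\bar\phi_i\,d(H_0\cdot B_i)-\gamma ML\eps .
\]
These $O(M)$ increments are independent, have mean zero by the definition of $\gamma$, and have variance $O(M^{-2})$. By Kolmogorov's inequality, $|\bar\chi|\le M^{-1/4}$ at all mesh times with probability $1-O(M^{-1/2})$. The event of the stage is the event that this bound and \eqref{noise} hold on $[0,\tau]$. From now on we work on it.

The right side of \eqref{chi} is $O(M\log M)$. The period is a constant multiple of $\sqrt\eps$. On bounded functions of mean zero, the periodic heat semigroup and its gradient therefore have norms at most $Ce^{-ct/\eps}$ and $Ct^{-1/2}e^{-ct/\eps}$. Consequently
\begin{equation}\label{chibound}
|\chi|\le CM^{-1/4},\qquad|\nabla\chi|\le C\log M .
\end{equation}

\emph{Step 2: an approximate solution.}
For $|x|\le r$, define
\[
a=M\hat a(\theta(x),Mt),\qquad A=a\exp\big(\tfrac12H_0\cdot B^\eps+\theta\chi\big),\qquad P_1=\tfrac12+\theta\phi,\qquad P_2=\tfrac12-\theta\phi,
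\]
\[
A_j=AP_j,\qquad\hat f_j=e^{U_j}A_j,\qquad\hat\rho=\hat f_1+\hat f_2 .
\]
We have $P_j\ge\eta$. Both $A$ and $\hat\rho$ equal $a(1+O(M^{-1/4}))$, and $|\nabla A|\le CM^{1/4}A$. From \eqref{chi} and \eqref{chibound},
\begin{equation}\label{A}
\frac{(\partial_t-D_1\Delta)A}A=-\nu a+H_0\cdot\dot B^\eps P_1-\theta H_0\cdot ZQ-\theta(F_1(0)-F_2(0))\cdot\nabla\phi+O(M^{1/2}).
\end{equation}
In the disc $|x|\le r$ we have $H=H_0+O(M^{-1/4})$ and $b_j=-F_j(0)+O(M^{-1/4})$. If $D_1\ne D_2$, then $\phi$ and $\chi$ do not depend on $x$, so $(D_1-D_2)\Delta A_2=O(M^{1/2})A$. In both cases, \eqref{A} gives
\begin{equation}\label{sum}
\cL_1A_1+\cL_2A_2-H\cdot\dot B^\eps A_1+\nu\hat\rho A=\big(-\theta H_0\cdot ZQ+O(M^{3/4}\log M)\big)A .
\end{equation}
Define $\hat R$ and $E$ by
\begin{equation}\label{approx}
\cL_1A_1-H\cdot\dot B^\eps A_1+\nu\hat\rho A_1=e^{-U_1}\hat R,\qquad
\cL_2A_2+\nu\hat\rho A_2=-e^{-U_2}\hat R+EA_2 .
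\end{equation}
The product rule and \eqref{A} give
\begin{equation}\label{Rhat}
e^{-U_1}\hat R=\big(\theta Q+O(M^{5/4})\big)A\quad\text{for }|x|\le r,\qquad
\hat R=O(M\log M)A\quad\text{for }r''\le|x|\le r .
\end{equation}
Adding the equations in \eqref{approx}, we see that $EA_2$ equals the left side of \eqref{sum} plus
\[
(e^{H\cdot Z}-1)e^{-U_1}\hat R=\big(\theta H_0\cdot ZQ+O(M^{3/4}\log M)\big)A .
\]
The leading terms cancel. Thus $|E|\le M^{4/5}$ for large $M$.

\emph{Step 3: the statuses.}
Put $X_1=\hat R_++\nu\hat f_1\hat f_2$ and $X_2=\hat R_-+\nu\hat f_1\hat f_2$, so that $X_1-X_2=\hat R$. For $|x|>r$, set $s_1=s_2=0$. For $|x|\le r$, define $s_1,s_2\in[0,S]$ by the feedback
\begin{equation}\label{feedback}
ks_1f_1^\alpha=\min\big(X_1/\hat f_2,\,kSf_1^\alpha\big),\qquad
ks_2f_2^\alpha=\min\big(X_2/\hat f_1,\,kSf_2^\alpha\big),
\end{equation}
with $s_j=0$ where $f_j=0$. The resulting reaction is locally Lipschitz in $(f_1,f_2)$, so the proof of Lemma \ref{local} gives a local solution. By uniqueness, it is also the solution for the statuses that it generates.

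The rates in \eqref{feedback} are $O(M^2)$. Hence, in all of $\Omega$,
\[
\partial_tg_j-D_j\Delta g_j-b_j\cdot\nabla g_j\le CM^2(g_1+g_2)-\tfrac\nu2g_j^2 .
\]
Since $m\ge3$, the constant pair $(M^m,M^m)$ is a supersolution of this cooperative system. By Lemma \ref{linear}, $g_j\le M^m$. The solution therefore exists on $[0,\tau]$, and $f_j\le(1+o(1))M^m\le(\Theta M)^m$.

For $|x|\le r$, put $q_j=f_j/\hat f_j$, $e_j=q_j-1$ and $|e|=\max(|e_1|,|e_2|)$. By \eqref{Rhat} and \eqref{admissible},
\[
X_1\le(1-\eta+o(1))KM^2AP_1^2P_2 .
\]
On the other hand, wherever $|e|\le\eta_0$,
\[
kSf_1^\alpha\hat f_2\ge Kf_1^2\hat f_2\ge\big((1-\eta_0)^2(1-\nu\kappa)^2-o(1)\big)KM^2AP_1^2P_2 .
\]
The same bounds hold with the indices exchanged. By \eqref{margin}, both minima in \eqref{feedback} are then attained by their first arguments. Thus the defect $\mathcal R=R-(X_1q_2-X_2q_1)$ satisfies
\begin{equation}\label{defect}
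\mathcal R=0\quad\text{where }|e|\le\eta_0,\qquad
|\mathcal R|\le CAM\log M\,(1+|e|)\quad\text{where }r''\le|x|\le r .
\end{equation}
The second bound follows from $|\mathcal R|\le X_1q_2+X_2q_1$ and \eqref{Rhat}.

\emph{Step 4: the error estimate.}
Let
\[
\cD_j=\partial_t-D_j\Delta-(b_j+2D_j\nabla\log A_j)\cdot\nabla .
\]
Substituting $g_j=A_jq_j$ in \eqref{g} and using \eqref{approx}, we find
\[
\cD_1q_1+\nu(\rho-\hat\rho)q_1=\frac{R-q_1\hat R}{\hat f_1},\qquad
\cD_2q_2+\nu(\rho-\hat\rho)q_2=-\frac{R-q_2\hat R}{\hat f_2}-Eq_2 .
\]
With $j'=3-j$, we have the identity $(\rho-\hat\rho)q_j=\rho e_j+\hat f_{j'}(e_{j'}-e_j)$. The equations therefore become
\begin{equation}\label{error}
\cD_je_j+\nu\rho e_j+\mu_j(e_j-e_{j'})=\mathcal E_j,
\end{equation}
where
\[
\mu_1=\hat R_+/\hat f_1\ge0,\qquad\mu_2=\hat R_-/\hat f_2\ge0,\qquad
\mathcal E_1=\mathcal R/\hat f_1,\qquad\mathcal E_2=-\mathcal R/\hat f_2-Eq_2 .
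\]
This system is cooperative. Consider the barrier
\[
w=d+3M^{4/5}t+\Psi,\qquad
\Psi=M^{m+1}e^{tM\log^2M}\,\frac{\cosh\big(M^{1/2}(|x|-r'')_+\big)}{\cosh\big(M^{1/2}(r-r'')\big)} .
\]
We have $|e|\le w$ at $t=0$ and at $|x|=r$. For $|x|\le r''$, the function $\Psi$ does not depend on $x$, and $\Psi\le1/M$ because $M^{1/2}(r-r'')\ge cM^{1/4}$. For $|x|\ge r''$, the functions $A_j$ do not depend on $x$, so the drift in $\cD_j$ is bounded independently of $M$. Hence, in the whole disc,
\[
\cD_jw\ge3M^{4/5}+\tfrac12M\log^2M\;\Psi .
\]

Suppose that $|e|\le w+M^{-1/5}$ up to some time. Then $|e|\le\eta_0/2+\Psi$ up to that time. By \eqref{defect}, $\mathcal R$ can be nonzero only where $\Psi>\eta_0/2$, and there $|x|>r''$. It follows that
\[
|\mathcal E_j|\le M^{4/5}(2+\Psi)+CM\log M\;\Psi\le\cD_jw .
\]
Lemma \ref{linear}, applied to $w\pm e_j$ in \eqref{error}, improves the supposed bound to $|e|\le w$. By continuity, $|e|\le w$ on all of $[0,\tau]$.

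In particular, $|e|\le d+4M^{-1/5}$ for $|x|\le r'$. There $a\ge M$, so $\rho\ge M/2$. At time $\tau$ we have $\phi=0$, and $\hat f_j=\frac12\Theta M(1+O(M^{-1/4}))$ for $|x|\le r'$. This gives $\mathcal S(\Theta M,d+5M^{-1/5})$ and completes the stage.

\emph{Step 5: iteration.}
Suppose that $\mathcal S(M_0,\eta_0/8)$ holds at a nonrandom time $t_0<T/2$ on an event $\mathcal A\in\mathfrak F(t_0)$. Put
\[
M_i=\Theta^iM_0,\qquad t_{i+1}=t_i+\tau(M_i),\qquad T_*=\lim_{i\to\infty}t_i .
\]
For large $M_0$ we have $\sum_i5M_i^{-1/5}\le\eta_0/8$ and $T_*-t_0<\min(\delta,T/2)$. The intersection $\mathcal A'$ of the events of all stages is independent of $\mathcal A$ and has probability at least $1-CM_0^{-1/2}$.

On $\mathcal A\cap\mathcal A'$, run the stages one after another. Set the statuses to zero off this event and outside $[t_0,T_*)$. The control is nonrandom before $t_0$ and is a measurable function of the path up to $T_*\le t_0+\delta$. Hence it is $\delta$-anticipating. During stage $i$, the quantity $T_*-t$ is comparable to $1/M_i$, and $\rho\ge M_i/2$ on a disc of area $\pi(\Theta M_i)^{-1/2}$. This proves \eqref{explode} on $\mathcal A\cap\mathcal A'$.

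\emph{Step 6: the first stage.}
For (a), take $t_0=0$ and $m=3$. Replace $u_j$ by $(1-\vartheta)u_j+\vartheta M_0/2$, where $\vartheta(x)$ is a fixed cutoff supported in $\Omega$ near $0$ and equal to $1$ in a smaller neighbourhood. The constants in Steps 1--5 do not depend on the initial data, so it suffices to take $M_0$ large.

For (b), linear independence gives $\xi\in\R^n$ such that $|\xi|\le C\log M_0$ and
\[
e^{h_j(0)\cdot\xi}u_j(0,0)=M_0/2,\qquad j=1,2 .
\]
The functions $e^{h_j\cdot\xi}u_j(\cdot,0)$ are at most $M_0^m/2$ on $\Omega$, for some $m\ge3$ independent of large $M_0$. For $|x|\le M_0^{-1/4}$ they equal $\frac12M_0(1+O(M_0^{-1/4}\log M_0))$. Fix $M_0$ large, and let
\[
\mathcal A=\Big\{\max_{[0,t_0]}|B|\le|\xi|+1,\ |B(t_0)-\xi|\le1/M_0\Big\}.
\]
This event has positive probability for every $t_0>0$. On it, with zero statuses, Lemma \ref{linear} bounds $v_j$ and then its H\"older norm, independently of the path and of $t_0$. Thus $v_j(\cdot,t_0)$ is uniformly close to $u_j(\cdot,0)$ when $t_0$ is small. For such $t_0$, property $\mathcal S(M_0,\eta_0/8)$ holds on $\mathcal A$, and Step 5 applies.
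\end{proof}

Finally, we return to the pathwise cost of \cite{EE},
\[
J(\mathbf c)=\|\mathbf c-\mathbf c^0\|^2_{L^2(Q_T)}+\lambda_1\|f_1-r_1^*\|^2_{L^2(Q_T)}+\lambda_2\|f_2-r_2^*\|^2_{L^2(Q_T)},
\]
where $\lambda_1,\lambda_2>0$ and the targets $\mathbf c^0,r_1^*,r_2^*$ are bounded. Let $\cU_0\subset\cU$ be a countable set of continuous nonrandom controls that is dense in $\cU$ for the $L^1$ norm. The following corollary shows that the threshold can be seen using only It\^o solutions.

\begin{cor}\label{cost}
Let $D_1=D_2$. Almost surely, $J$ is finite at every point of $\cU_0$. Under the assumptions of Theorem \ref{bounded}, $J$ is almost surely bounded on $\cU$ and attains its minimum there. On the explosion event of Theorem \ref{explosion}, almost surely $\sup_{\cU_0}J=\infty$.
\end{cor}

\begin{proof}
The first statement follows from Theorem \ref{adapted}. Under the assumptions of Theorem \ref{bounded}, the functions $v_j$ are bounded in $W^{2,1}_6(Q_T)$ uniformly in the control. Along a subsequence of a minimizing sequence, they converge uniformly and the controls converge weakly-$*$. Equation \eqref{v} is affine in the control and the $L^2$ norm is weakly lower semicontinuous, so the limit is a minimizer.

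For the last statement, fix a path and a control for which the solution explodes at $T_*$, and approximate the control by elements of $\cU_0$. By Lemma \ref{local}, the solutions converge uniformly on $Q_t$ for each $t<T_*$. By \eqref{explode}, the $L^2(Q_t)$ norm of their limit tends to infinity as $t\uparrow T_*$.
\end{proof}

A Lipschitz estimate for the state in terms of the control, with a finite random constant independent of the controls, would bound $J$ on $\cU_0$. Hence the estimate stated in \cite[Theorem 9]{EE} cannot hold for all exponents and data.

\section{Conclusions}
The exchange of speakers conserves the population, but it decides which noise each person is exposed to. With foresight, this choice becomes a source of growth that competes with logistic mortality. Under assumptions \textbf{A}--\textbf{C}, the results are as follows.
\begin{itemize}
\item If $D_1=D_2$, adapted controls give global solutions for every $\alpha\ge1$ (Theorem \ref{adapted}).
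\item If $D_1=D_2$ and $\alpha<2$, which includes the empirical value of \cite{AS}, even complete knowledge of the future leaves the solutions uniformly bounded on $[0,T]$ (Theorem \ref{bounded}).
\item If $\alpha>2$ and $h_1\not\equiv h_2$, any positive amount of foresight makes the total population explode for suitable data, with probability as close to one as desired (Theorem \ref{explosion}).
\item If $D_1=D_2$ and $\alpha=2$, the critical value of the smallest growth rate $\beta_*$ is
\[
\Lambda N\sqrt{kS}\,\max_{\overline\Omega}|h_1-h_2| .
\]
Above this value all solutions are bounded. Below it, explosion occurs for suitable data.
\item We have not decided the case of equality or computed $\Lambda$ exactly. The boundedness results do not cover $D_1\ne D_2$, and the exploding control uses the possibility of setting the statuses to zero.
\end{itemize}

\appendix
\section*{Appendix}
We collect here the linear theory, the local existence result and two facts about the cell problem.

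\begin{lem}\label{linear}
Let $\mathcal O\subset\R^2$ be a bounded $C^2$ domain and $4<p<\infty$. All lower order coefficients below are bounded and measurable on $\mathcal O\times(0,T)$.

\textup{(a)} For $G\in L^p$ and $u\in W^{2,1}_p$, the equation $\partial_ty-D\Delta y-b\cdot\nabla y-cy=G$ has a unique solution in $W^{2,1}_p$ equal to $u$ on the parabolic boundary. It satisfies
\[
\|y\|_{W^{2,1}_p}\le C\big(\|G\|_{L^p}+\|u\|_{W^{2,1}_p}\big),
\]
where $C$ depends on $b,c$ only through their bounds. This norm controls H\"older norms of $y$ and $\nabla y$.

\textup{(b)} Let $y_1,y_2\in W^{2,1}_p$ be nonnegative on the parabolic boundary and satisfy
\[
\partial_ty_j-D_j\Delta y_j-b_j\cdot\nabla y_j\ge c_{j1}y_1+c_{j2}y_2,\qquad c_{12},c_{21}\ge0 .
\]
Then $y_1,y_2\ge0$.
\end{lem}

\begin{proof}
Part (a) is the classical $L^p$ theory; see \cite[Chapter IV, Section 9]{LSU}. For (b), multiply the inequalities by the negative parts $(y_j)_-$, integrate, and absorb the drift terms by Young's inequality. This gives $\frac d{dt}\sum_j\|(y_j)_-\|_{L^2}^2\le C\sum_j\|(y_j)_-\|_{L^2}^2$, and Gronwall's inequality applies.
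\end{proof}

\begin{lem}\label{local}
For every continuous path $B$ with $B(0)=0$ and every $\mathbf c\in\cU$, problem \eqref{data}--\eqref{v} has a unique maximal nonnegative solution. It either exists on $[0,T]$ or becomes unbounded at the end of its interval of existence. Its restriction to $[0,t]$ depends measurably on the path and the control up to time $t$. If it exists on $[0,t]$ and $\mathbf c^i\to\mathbf c$ in $L^1$ with $\mathbf c^i\in\cU$, then the solutions for $\mathbf c^i$ eventually exist on $[0,t]$ and converge to it uniformly.
\end{lem}

\begin{proof}
Interpret $f^\alpha$ as $|f|^\alpha$, and multiply the nonlinear terms by a cutoff in $(f_1,f_2)$. Since $\alpha\ge1$, they become globally Lipschitz. Lemma \ref{linear}(a) and Picard iteration give a unique solution of the truncated problem, with the stated measurability. The nonlinear terms in the $j$-th equation are a bounded multiple of $v_j$, so $v_j\ge0$ by Lemma \ref{linear}(b). For two controls, Lemma \ref{linear}(a) gives
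\[
\|(v-v')(\cdot,t)\|_\infty^6\le C\int_0^t\|(v-v')(\cdot,s)\|_\infty^6\,ds+C\|\mathbf c-\mathbf c'\|_{L^6}^6 .
\]
Gronwall's inequality gives continuous dependence for the truncated problem. Letting the level of truncation increase proves the lemma.
\end{proof}

\begin{lem}\label{periodic}
Let $\ell\ge16$ be an integer, $q=(0,\ell)^2$ and $\iota\in[0,1]$. Suppose that $y\in W^{2,1}_6(q\times(0,L))$ satisfies $\partial_ty-\Delta y=G+\nabla\cdot E_1+E_0$. Let $y_0$ be continuous and $a_1,a_2$ be measurable, all with values in $[0,1]$. Assume that
\[
|E_0|,\quad|E_1|,\quad|y-y_0|,\quad\big|G-a_1y_0^2(1-y_0)+a_2y_0(1-y_0)^2\big|
\]
are at most $\iota$. Then, for every continuous $w$ with $w(0)=0$,
\[
\frac1{\ell^2}\int_0^L\int_q\Big(y\,\frac{w(L)}L-w^\circ G\Big)dx\,dt\le V_L(w)+C_L(\ell^{-1/2}+\iota)\|w\|_\infty .
\]
\end{lem}

\begin{proof}
Extend $a_1,a_2$ and $y_0(\cdot,0)$ periodically. Let $p$ solve
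\[
\partial_tp-\Delta p=G_p:=a_1p^2(1-p)-a_2p(1-p)^2,\qquad p(\cdot,0)=y_0(\cdot,0).
\]
By comparison with $0$ and $1$, we have $p\in\mathcal P_L$. The difference $z=y-p$ satisfies $|z|\le2$, $|z(\cdot,0)|\le\iota$ and $|G-G_p|\le C(|z|+\iota)$.

Let $\vartheta$ be a cutoff supported in $q$, equal to $1$ at distance more than $\sqrt\ell$ from $\partial q$, with $|\nabla\vartheta|\le C\ell^{-1/2}$. Testing the equation for $z$ with $\vartheta^2z$ gives
\[
\frac d{dt}\int_q\vartheta^2z^2\le C\int_q\vartheta^2z^2+C\ell^2(\ell^{-1}+\iota^2).
\]
The part of $q$ where $\vartheta\ne1$ has area at most $4\ell^{3/2}$. By Gronwall's inequality,
\[
\ell^{-2}\int_q\big(|z|+|G-G_p|\big)\le C_L(\ell^{-1/2}+\iota)\qquad\text{on }[0,L].
\]
The result follows from \eqref{parts}.
\end{proof}

\begin{lem}\label{patterns}
For every $\lambda_0<\Lambda$ there are $L>0$, $\eta\in(0,\frac12)$ and a finite family $\mathcal F$ of functions on $\R^2\times[0,L]$ with the following properties. They have a common spatial period, belong to $W^{2,1}_p$ over a period for all $p<\infty$, vanish at $t=0$ and $t=L$, and satisfy
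\[
\lambda:=\frac1L\,\E\max_{\phi\in\mathcal F}\int_0^L\bar\phi\,dW>\lambda_0 .
\]
Moreover, for $\phi\in\mathcal F$ and $\theta\in[0,1]$, the functions $P_1=\frac12+\theta\phi$ and $P_2=\frac12-\theta\phi$ satisfy
\begin{equation}\label{admissible}
P_1,P_2\ge\eta,\qquad-(1-\eta)P_1P_2^2\le\theta(\partial_t-\Delta)\phi\le(1-\eta)P_1^2P_2 .
\end{equation}
For $\lambda_0=0$, the family can be taken independent of $x$.
\end{lem}

\begin{proof}
For the last statement, take $\mathcal F=\{\pm\phi_0/2\}$, $L=\frac92$ and $\eta=\frac13$, with $\phi_0$ as in the proof of Theorem \ref{constant}.

For the general case, we first show that the constraint \eqref{cell} is strictly star-shaped about $\frac12$. Put $G^+(p)=p^2(1-p)$ and $p_z=\frac12+z(p-\frac12)$. For $p\in[0,1]$ and $0<z<1$,
\[
\frac d{dz}\frac{G^+(p_z)}z=-\frac{p_z\,(1-\frac52p_z+2p_z^2)}{z^2}<0,
\]
because the quadratic has no real root. Hence $G^+(p_z)>zG^+(p)$ for $0\le z<1$. Fix a small $\eta'>0$. By compactness, there is $c\in(0,1)$ such that
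\[
G^+(p_z)\ge zG^+(p)+c\qquad\text{for }0\le p\le1,\ 0\le z\le1-\eta' .
\]
By symmetry, the same inequality holds for the function $p(1-p)^2$.

Put $L_0=1+1/c$ and take $L>2L_0$. Choose $\zeta:[0,L]\to[0,1-\eta']$ with $|\zeta'|\le c$, equal to $0$ on $[0,1]$ and at $L$, and equal to $1-\eta'$ on $[L_0,L-L_0]$. For $p\in\mathcal P_L$, put $\phi=\zeta\,(p-\frac12)$. Interior parabolic estimates give the required regularity. We have $P_1=p_{\theta\zeta}$, and
\[
\theta(\partial_t-\Delta)\phi=\theta\zeta G+\theta\zeta'(p-\tfrac12)\le P_1^2P_2-c/2 .
\]
The lower bound is symmetric. So \eqref{admissible} holds with $\eta=\min(c,\eta')/2$.

The function $(1-\eta'-\zeta)(\bar p-\frac12)$ is bounded by $1$, is $1$-Lipschitz, and is supported in two intervals of length $L_0$. Its integral against $dW$ is therefore bounded, uniformly in $p$, by $1+L_0$ times the sum of the oscillations of $W$ on these intervals. Consequently
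\[
\E\sup_{p\in\mathcal P_L}\int_0^L\bar\phi\,dW\ge(1-\eta')\Lambda L-C(L_0).
\]
This exceeds $\lambda_0L$ if $\eta'$ is small and then $L$ is large. The functionals $w\mapsto\int\bar\phi\,dw$ are uniformly Lipschitz on a separable space, so a countable subfamily has the same supremum at every $w$. By monotone convergence, a finite subfamily still gives an expectation larger than $\lambda_0L$. Its periods are integers and so have a common multiple.
\end{proof}

\begin{thebibliography}{99}
\bibitem{AS} D. M. Abrams, S. H. Strogatz, Modelling the dynamics of language death, Nature 424 (2003) 900.
\bibitem{PH} M. Patriarca, E. Heinsalu, Influence of geography on language competition, Physica A 388 (2009) 174--186.
\bibitem{EE} S. Esmaili, M. R. Eslahchi, Optimal control for a nonlinear stochastic parabolic model of language competition, arXiv:2001.00206 (2020).
\bibitem{FMT} K. Fellner, J. Morgan, B. Q. Tang, Global classical solutions to quadratic systems with mass control in arbitrary dimensions, Ann. Inst. H. Poincar\'e Anal. Non Lin\'eaire 37 (2020) 281--307.
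\bibitem{MS} D. Milesis, M. Salins, Global in time solutions to stochastic reaction-diffusion systems with superlinear reactions satisfying a triangular control of mass, arXiv:2604.06645 (2026).
\bibitem{PS} M. Pierre, D. Schmitt, Blowup in reaction-diffusion systems with dissipation of mass, SIAM J. Math. Anal. 28 (1997) 259--269.
\bibitem{DB} M. H. A. Davis, G. Burstein, A deterministic approach to stochastic optimal control with application to anticipative control, Stochastics Stochastics Rep. 40 (1992) 203--256.
\bibitem{BM} R. Buckdahn, J. Ma, Pathwise stochastic control problems and stochastic HJB equations, SIAM J. Control Optim. 45 (2007) 2224--2256.
\bibitem{PK} I. Pikovsky, I. Karatzas, Anticipative portfolio optimization, Adv. Appl. Probab. 28 (1996) 1095--1122.
\bibitem{DFG} J. Diehl, P. K. Friz, P. Gassiat, Stochastic control with rough paths, Appl. Math. Optim. 75 (2017) 285--315.
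\bibitem{AC} A. L. Allan, S. N. Cohen, Pathwise stochastic control with applications to robust filtering, Ann. Appl. Probab. 30 (2020) 2274--2310.
\bibitem{BDR} P. Bank, Y. Dolinsky, M. R\'asonyi, What if we knew what the future brings? Optimal investment for a frontrunner with price impact, Appl. Math. Optim. 86 (2022), article 25.
\bibitem{KL} E. Kussell, S. Leibler, Phenotypic diversity, population growth, and information in fluctuating environments, Science 309 (2005) 2075--2078.
\bibitem{LS} X.-M. Li, M. Scheutzow, Lack of strong completeness for stochastic flows, Ann. Probab. 39 (2011) 1407--1421.
\bibitem{LiS} M. Lifshits, E. Setterqvist, Energy of taut strings accompanying Wiener process, Stochastic Process. Appl. 125 (2015) 401--427.
\bibitem{LSU} O. A. Ladyzhenskaya, V. A. Solonnikov, N. N. Ural'tseva, Linear and Quasi-linear Equations of Parabolic Type, American Mathematical Society, Providence, 1968.
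\end{thebibliography}

\end{document}
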